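# EXACT AVERAGING WITHOUT PERFECT RECALL FOR MONTE CARLO COUNTERFACTUAL REGRET MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monte Carlo counterfactual regret minimization changes a few information sets per iteration, but returns a reach-weighted average to which every iteration contributes everywhere. A known recurrence keeps this average exact at constant cost per action, provided that the player has perfect recall and updates follow paths from the root. We remove both conditions and determine the price. The cost is governed by one parameter $\lambda$: the largest number of situations that a collection of information sets distinguishes, divided by the size of the collection. On any game without absent-mindedness, with $A$ actions per decision and $m$ information sets in its perfect-recall refinement, our rule is exact at all times and costs $O(A+\lambda\log^3m)$ per update. We prove unconditional lower bounds in exact arithmetic, game by game and for almost all weightings of the histories, for rules that report table rows and total weight on demand. They match up to logarithms whenever the horizon is bounded or the player may resign. On every game the cost is $\Omega(\lambda^{\log_32}/\log m)$, and this exponent is sharp. For teams of $r$ agents with perfect recall and fixed $r$ and $A$, the worst-case cost is $\Theta(m^{1-1/r})$ for $r\ge2$ and $\Theta(\log m)$ for $r=1$.

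## 1 INTRODUCTION

Large games are often solved by making the players forget. Poker abstractions discard earlier card information (Waugh et al., 2009), and a team whose members cannot communicate behaves as one forgetful player. Counterfactual regret minimization (CFR; Zinkevich et al., 2007) and its sampled form (Lanctot et al., 2009) are routinely run on such abstractions.

The output of CFR is an average weighted by the player's own reach probabilities. Anonymous (2027, Theorem 1) shows that a sampled solver can compute it exactly: the weight an information set misses between visits is the growth of one entry in its predecessor's table. The argument needs perfect recall, so that there is one predecessor. It also needs updates along root paths, so that this predecessor is current when it is read.

Without perfect recall, an information set collects weight from many own sequences. One can run the recurrence on the perfect-recall refinement, but each visit must then process all these sequences, which may be a constant fraction of the game. We instead arrange the sequences in an artificial tree along which their reach probabilities factor. A parameter $\lambda$, defined in (2), bounds the part of this tree that an update touches. The same parameter bounds from below the number of stored values that any exact rule must read.

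- **An exact rule for every game.** It allows imperfect recall, any update order, iteration weights chosen online and read-out at any time, at $O(A+\lambda\log^3m)$ operations per call (Theorem 1).
- **A lower bound for each game.** Every exact rule pays $\Omega(\theta\lambda)$, where $\theta$ is constant for bounded horizons and for games with resignation. In all cases, polylogarithmic cost is possible if and only if $A+\lambda$ is polylogarithmic (Theorem 2 and Corollary 1).
- **The price of each hypothesis.** Arbitrary update order costs $\Theta(\log m)$, and splitting the player into $r\ge2$ agents costs $\Theta(m^{1-1/r})$ (Theorem 3).

## 2 RELATED WORK

**Exact averages.** The closest results are the exactness theorem of Anonymous (2027) and the earlier procedure of Kozuno et al. (2021, Appendix C), which also stores the predecessor's sum at the last visit. Both cost $O(A)$ per visit under perfect recall and path updates. In that setting they remain faster than our rule by a logarithmic factor, and they do not need the tree in advance. Farina & Sandholm (2021) maintain the average on an unknown tree by sweeping its discovered part. We know of no earlier lower bound for exact averaging.

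**Imperfect recall.** Lanctot et al. (2012) bound the regret of CFR in a class of imperfect-recall games and show that it can fail outside that class. Carminati et al. (2026) solve such games through a larger belief game. Our subject is the average of whatever strategies a run produces, and we make no convergence claim.

**Data structures.** Our upper bounds use standard tools: lazy propagation, $k$-d trees (Bentley, 1975), and orders with few crossings (Welzl, 1988; Chazelle & Welzl, 1989). Lemma 2 is Welzl's reweighting argument, stated for partitions with its dependence on $\lambda$ explicit. Dreier & Kuske (2026) compute such orders quickly under linear neighborhood complexity. Anand et al. (2025) apply low crossing numbers to matrix-vector products, and Csikós & Mustafa (2026) to range queries with range updates.

**Algebraic lower bounds.** Lemma 3 adapts the incompressibility method of Frandsen et al. (2001). The logarithmic bound in Theorem 3 adapts the information-transfer method of Pătraşcu & Demaine (2006). Lemma 4 uses down-shifting (Alon, 1983; Frankl, 1983). Our contribution is the reduction of averaging to these tools and the proof that the upper and lower bounds meet game by game. This includes controlling the linear dependencies that arise because probabilities sum to one.

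## 3 BACKGROUND

**Games.** Fix one player of a finite extensive-form game. Each of its information sets $I\in\mathcal I$ has an action set $\mathcal A(I)$ with $2\le|\mathcal A(I)|\le A$. Throughout, no play meets the same information set twice. We assume nothing else about recall.

The *own sequence* of a history lists the player's earlier pairs of information set and action. A *state* $x$ is a pair of an own sequence and a current information set that occurs in the game. We write $x\in I$ if that set is $I$. States are the information sets of the coarsest perfect-recall refinement (Kaneko & Kline, 1995), and $m\ge2$ is their number. The reach $\pi^\sigma(x)$ is the product of $\sigma(J,a)$ over the own sequence of $x$.

**The average.** Fix weights $c(x)>0$, such as the number of histories in $x$ or their chance probability. For strategies $\sigma^t$ and iteration weights $f_t\ge0$, put

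$$w_t(I)=\sum_{x\in I}c(x)\pi^{\sigma^t}(x),\qquad S^T(I,a)=\sum_{t\le T}f_t\,w_t(I)\,\sigma^t(I,a),\qquad X^T(x)=\sum_{t\le T}f_t\,\pi^{\sigma^t}(x).\tag{1}$$

Normalizing a row of $S^T$ gives the average strategy. The *mass* $M^T=\sum_{I,a}S^T(I,a)$ converts row sums into shares of the total weight. Under perfect recall with $c\equiv1$, $S^T$ is the table of Anonymous (2027).

**Exact rules.** The strategy starts uniform. An *exact rule* serves four calls in any order:

- SET$(I,p)$ replaces $\sigma(I,\cdot)$ by the distribution $p$.
- TICK$(f)$ records an iteration of weight $f$ at the current strategy.
- READ$(I)$ returns $S^T(I,\cdot)$.
- MASS returns $M^T$.

An iteration of sampled CFR is one TICK followed by a SET at each updated information set.

**Cost.** Cells hold real numbers. Before the run, finitely many are filled at no cost with arbitrary values depending on the game and $c$. The arguments of each call are placed in cells. A *step* copies a cell, outputs a cell, or applies $+,-,\times$ or $\div$ to two cells and stores the result. Our upper bounds also count comparisons and indexing. Our lower bounds let the rule choose its next step by any means, including randomization, at no cost.

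**Traces.** The *label* $\ell_I(x)$ is $a$ if $(I,a)$ occurs in the own sequence of $x$, is $\star$ if $x\in I$, and is $\bot$ otherwise. The *trace* of $x$ on $U\subseteq\mathcal I$ is $(\ell_I(x))_{I\in U}$. Let $N(U)$ count the distinct traces, and define

$$\lambda=\max_{\emptyset\ne U\subseteq\mathcal I}\frac{N(U)}{|U|}.\tag{2}$$

Always $1\le\lambda\le m$. Under perfect recall $\lambda\le A+2$, since a trace is determined by the last set of $U$ that the state meets and the label there.

## 4 AN EXACT RULE FOR EVERY GAME

### 4.1 REACH PROBABILITIES FACTOR ALONG AN ARTIFICIAL TREE

A *hierarchy* is a rooted binary tree whose leaves are the states. We identify a node with the set of states below it. A node is *mixed* for $I$ if $\ell_I$ is not constant on it. Let $\mathcal N_I$ consist of the root and the children of mixed nodes, and let $\partial_I$ be the unmixed nodes of $\mathcal N_I$.

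Ancestors of mixed nodes are mixed. Hence $\mathcal N_I$ is closed under ancestors, and each root-to-leaf path meets $\partial_I$ exactly once. Define $g_v$ as the product of $\sigma(I,\ell_I(v))$ over all $I$ such that $v\in\partial_I$ and $\ell_I(v)$ is an action. Then

$$\pi^\sigma(x)=\prod_{v\ni x}g_v.\tag{3}$$

We also store $e_x=g_xc(x)$ at leaves and $e_v=g_v(e_{v'}+e_{v''})$ at a node with children $v',v''$.

**Algorithm 1** (Hierarchy rule). The pending weights $q_v$, settled weights $y_v$, watermarks $P_I$ and table $\hat S$ start at zero.

1. PUSH$(v)$: add $q_ve_v$ to $y_v$; add $g_vq_v$ to $q_{v'}$ for each child $v'$; set $q_v\leftarrow0$.
2. TICK$(f)$: add $f$ to $q_{\rm root}$.
3. MASS: return $y_{\rm root}+e_{\rm root}q_{\rm root}$.
4. READ$(I)$: PUSH the nodes of $\mathcal N_I$ from the top down. Let $W$ be the sum of $y_v$ over $v\in\partial_I$ with $\ell_I(v)=\star$. Add $(W-P_I)\sigma(I,\cdot)$ to $\hat S(I,\cdot)$, set $P_I\leftarrow W$, and return $\hat S(I,\cdot)$.
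5. SET$(I,p)$: run READ$(I)$ and set $\sigma(I,\cdot)\leftarrow p$. Update $g_v$ on $\partial_I$, then recompute $e_v$ on $\mathcal N_I$ from the bottom up.

The watermark is that of the known recurrence. The hierarchy takes the place of the predecessor.

**Lemma 1 (Any hierarchy is exact).** *Algorithm 1 is an exact rule. TICK and MASS cost $O(1)$, and SET and READ at $I$ cost $O(|\mathcal A(I)|+|\mathcal N_I|)$.*

All proofs are in Appendix A.

### 4.2 FEW TRACES GIVE A CHEAP HIERARCHY

**Lemma 2 (Ordering the states).** *In polynomial time, without knowing $\lambda$, one can order the states so that each $\ell_I$ changes value at most $\kappa=2\log_2m+24\lambda\ln^2m$ times.*

**Theorem 1 (Exactness without perfect recall).** *Every game, with any weights $c$, has a deterministic exact rule with polynomial preprocessing and the following worst-case costs:*

- *$O(1)$ for TICK and MASS;*
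- *$O(A+\lambda\log^3m)$ for SET and READ;*
- *$O(\log m)$ for any single $X^T(x)$;*
- *$O(m+\sum_I|\mathcal A(I)|)$ for all of $S^T$ and $X^T$.*

*Besides fixed index lists, it stores $O(m+\sum_I|\mathcal A(I)|)$ numbers.*

Large information sets need not be expensive. Suppose the player sees one of $B$ signals, stops or continues, and after continuing moves again with the signal forgotten. The last set holds half of all states, yet $N(U)\le2|U|+2$ and so $\lambda\le4$.

Without perfect recall, the normalized rows of $S^T$ need not be realization-equivalent to the mixture of the iterates. Theorem 1 recovers that mixture too. Append a dummy decision to every play, all in one new information set, so that every own sequence belongs to a state. This multiplies $m$ and $\lambda$ by at most $A+2$. At $x\in I$, play $a$ with probability $X^T(x')/X^T(x)$, where the sequence of $x'$ extends that of $x$ by $(I,a)$. These ratios telescope to the averaged reach probabilities.

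## 5 WHAT EVERY EXACT RULE MUST PAY

Call $c$ *generic* if its entries are algebraically independent over $\mathbb Q$. Lebesgue-almost every $c$ is generic.

### 5.1 A FEW UPDATES FORCE MANY READS

A nonempty $U\subseteq\mathcal I$ divides the states into *groups*: one for each $I\in U$, and one for all remaining states. Let $\pi_U(x)$ be the product of the factors of $\pi^\sigma(x)$ that belong to sets in $U$, viewed as a function of the strategies on $U$. Put

$$\rho(U)=\sum_{\text{groups }G}\dim\operatorname{span}\{\pi_U(x):x\in G\},\qquad\Lambda=\max_{U\ne\emptyset}\frac{\rho(U)}{|U|}.$$

A *round on $U$* first SETs each $I\in U$ to an independent, uniformly random distribution. It then calls READ on all of $U$ and MASS, calls TICK$(1)$, and repeats the READ and MASS calls. A round has $3|U|+3\le6|U|$ calls.

**Lemma 3 (Cost of a round).** *Let $c$ be generic. In a run consisting of rounds on $U$, every exact rule almost surely spends at least $\rho(U)/2$ steps on each round.*

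The bound also holds if each SET is embedded in a playthrough that calls TICK$(1)$ and leaves the other strategies unchanged. Restricting updates to root paths therefore does not avoid it.

### 5.2 TRACES DETERMINE THE RANK

Distinct traces can give linearly dependent functions, because $\sum_a\sigma(I,a)=1$. Call an action *final* if the player never moves after it. Let

$$\theta=\min_x\prod_J\Big(1-\frac1{|\mathcal A(J)|}\Big),$$

where $J$ ranges over the sets in the own sequence of $x$ that have no final action.

If the player can always resign, $\theta=1$. If it moves at most $H$ times, $\theta\ge2^{-H}$. In any abstraction that preserves actions, $\theta\ge1/2$ for one round of Liar's Dice, $\theta\ge2^{-k}$ for poker with $k$ betting rounds, and $\theta\ge1/k$ for Goofspiel with $k$ cards.

**Lemma 4 (Rank and traces).** *In every game,*

$$\text{(i)}\quad\Lambda\ge\theta\lambda,\qquad\qquad\text{(ii)}\quad\Lambda\ge\frac{\lambda^{\log_32}}{2(1+\log_2m)}.$$

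**Theorem 2 (Lower bound on every game).** *For every game and generic $c$ there is a random sequence of rounds, independent of the rule, such that every exact rule almost surely spends on average at least*

$$\frac1{12}\max\Big\{\theta\lambda,\ \frac{\lambda^{\log_32}}{2(1+\log_2m)}\Big\}$$

*steps per call in each round.*

A READ may have to output $A$ numbers, so Theorems 1 and 2 give the following.

**Corollary 1 (Characterization).** *For generic $c$, the least worst-case cost per call lies between $\Omega(A+\theta\lambda)$ and $O(A+\lambda\log^3m)$. On any family of games with generic weights, it is polylogarithmic in $m$ if and only if $A+\lambda$ is.*

The factor $\theta$ cannot simply be deleted.

**Proposition 1 (The exponent is sharp).** *There are games with $\lambda\to\infty$ that have, for every $c$, an exact rule of cost $O(\lambda^{\log_32}\log^2m)$ per call, where $\log m=O(\log\lambda)$.*

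## 6 TEAMS OF AGENTS WITH PERFECT RECALL

The player is a *team of $r$ agents* if $\mathcal I$ splits into $r$ classes such that, for each $I$, all states of $I$ have the same subsequence of pairs from the class of $I$. The case $r=1$ is perfect recall. A player who moves at most $H$ times and remembers how often it has moved is a team of $H$ agents.

**Theorem 3 (Tight bounds for teams).** *A team of $r$ agents has an exact rule of worst-case cost $O(A\log m)$ per call if $r=1$, and $O(Am^{1-1/r})$ if $r\ge2$. Conversely, for each $r$ there are arbitrarily large games with $A=2$, and weights $c$, on which every exact rule has amortized cost $\Omega(\log m)$ if $r=1$ and $\Omega(m^{1-1/r}/r)$ if $r\ge2$. These lower bounds do not use MASS. For $r\ge2$ they hold even if READ returns only the normalized row.*

The hard game for $r\ge2$ is a bucket abstraction: in each of $r$ stages the player sees one of $B$ buckets and forgets the earlier ones. Its table has $2rB$ entries, but a round needs $\Omega(B^r)$ steps. The cost profile of the known recurrence, constant work per visit and a closing pass linear in the table, is thus impossible already for two stages.

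## 7 CONCLUSION

Exact averaging requires neither perfect recall nor updates along paths. Its cost is set by the number of traces per information set, up to logarithms when $\theta$ is constant and up to a polynomial and logarithms on every game.

The lower bounds concern exact arithmetic and rules that accept arbitrary strategies and can be read during the run. They do not cover approximate averages, rules tailored to the iterates of regret matching, or a single read-out after a long run. Theorem 2 also uses MASS and generic weights. A game-by-game characterization without these two features, and the exact cost of individual games with small $\theta$, remain open.

## A PROOFS

**Proof of Lemma 1.** Let $o_v$ be the product of $g_u$ over the strict ancestors $u$ of $v$. By (3), $o_ve_v=\sum_{x\in v}c(x)\pi^\sigma(x)$. Define $Q_{\rm root}=q_{\rm root}$, and $Q_v=q_v+g_uQ_u$ for a node $v$ with parent $u$. We show that

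$$\sum_{x\in v}c(x)X^T(x)=y_v+e_vQ_v\tag{4}$$

holds at all times. Initially both sides vanish.

TICK$(f)$ raises $Q_v$ by $fo_v$, so both sides grow by $fo_ve_v$. PUSH$(v)$ lowers $Q_v$ by $q_v$, compensates in $y_v$, and leaves every other $Q_u$ unchanged.

After $\mathcal N_I$ has been pushed from the top down, $q_v=Q_v=0$ on $\mathcal N_I$. Changing $g$ and $e$ on $\mathcal N_I$ therefore preserves (4) there. For $v\notin\mathcal N_I$, the subtree of $v$ avoids $\mathcal N_I$, so $e_v$ is unchanged. So is $Q_v$, because each altered $g_u$ multiplies $Q_u=0$. This proves (4).

At the root, (4) shows that MASS is correct. The nodes of $\partial_I$ labelled $\star$ partition the states of $I$, so READ computes $W=\sum_{t\le T}f_tw_t(I)$. Every SET at $I$ begins with a READ, so all TICKs since the previous READ of $I$ used the current $\sigma(I,\cdot)$. Thus $(W-P_I)\sigma(I,\cdot)$ is exactly the growth of $S^T(I,\cdot)$.

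For the cost, store with $g_v$ the product of its nonzero factors and the number of its zero factors. Replacing one factor then takes $O(1)$ operations, as does all other work at a node. □

**Proof of Lemma 2.** Say that $I$ *separates* two states if their labels at $I$ differ. We claim that for any distribution $\mu$ on $\mathcal I$ and any $p\ge2$ states, some two of them are separated with probability at most $8\lambda\ln p/p$.

This is trivial if $p\le2\lambda$. Otherwise draw $k=\lfloor p/(2\lambda)\rfloor\ge p/(4\lambda)$ sets independently from $\mu$. They produce at most $\lambda k<p$ traces, so some pair is separated by none of them. If every pair has separation probability at least $\delta$, a union bound gives $1\le p^2e^{-\delta k}$. Hence $\delta\le8\lambda\ln p/p$, proving the claim.

Give each information set weight one. While at least two states remain, take a pair whose separating sets have least total weight. Join the pair by an edge, double the weights of those sets, and discard one of the two states. The edges form a spanning tree. Since $|\mathcal I|\le m$, the final total weight is at most

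$$m\prod_{p=2}^m\Big(1+\frac{8\lambda\ln p}{p}\Big)\le m\,e^{8\lambda\ln^2m}.$$

A set that separates $j$ edges has weight $2^j$, so $j\le\log_2m+12\lambda\ln^2m$. List the states in depth-first preorder. The tree paths between consecutive states together use each edge at most twice, so the set's label changes at most $2j$ times. □

**Proof of Theorem 1.** Build a balanced hierarchy on the order of Lemma 2. The nodes at one depth are disjoint intervals, and each mixed one contains a change of $\ell_I$. Hence $|\mathcal N_I|\le1+2\kappa\lceil\log_2m\rceil=O(\lambda\log^3m)$, and Lemma 1 applies.

After the path to $x$ has been pushed, (4) gives $X^T(x)=y_x/c(x)$. Pushing the whole hierarchy gives all these values in $O(m)$ operations. Each row is then settled as in READ, with $W=\sum_{x\in I}y_x$. The hierarchy has $2m-1$ nodes, each storing $O(1)$ numbers. □

**Proof of Lemma 3.** Fix a round. Let $\mathbb K$ be the field generated over $\mathbb Q$ by $c$, the initial cells and the arguments of all earlier rounds. It is countable and contains every value stored when the round begins. Let $\xi$ list the round's new probabilities, omitting one action at each $I\in U$. This vector has a density and is independent of the generators of $\mathbb K$. Its entries are therefore almost surely algebraically independent over $\mathbb K$.

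Suppose the round takes $n$ steps. Let $\mathbb L\subseteq\mathbb K$ be generated by those operands of these steps that lie in $\mathbb K$, so $\mathbb L$ has at most $2n$ generators. Every operand lies in $\mathbb K$, is an argument in $\mathbb Q(\xi)$, or was computed earlier in the round. By induction, every output lies in $\mathbb L(\xi)$. This remains true if the SETs are embedded in playthroughs, since the extra arguments lie in $\mathbb K\cup\mathbb Q(\xi)$.

The changes of the row sums and of the mass across the last TICK determine, for each group $G$,

$$\varphi_G(\xi)=\sum_{x\in G}c(x)\,r(x)\,\pi_U(x)(\xi).$$

Here $r(x)$ is the positive rational factor contributed by the uniform strategies outside $U$. Thus $\varphi_G\in\mathbb K[\xi]\cap\mathbb L(\xi)$.

Write $R_1\varphi_G=R_2$ with $R_1,R_2\in\mathbb L[\xi]$ and $R_1\ne0$. By algebraic independence this is an identity of polynomials. Apply an $\mathbb L$-linear projection $\mathbb K\to\mathbb L$ to its coefficients. The projection of $\varphi_G$ satisfies the same identity, so it equals $\varphi_G$. All coefficients of $\varphi_G$ therefore lie in $\mathbb L$.

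These coefficients are rational linear forms in $(c(x))_{x\in G}$, of rank $\dim\operatorname{span}\{\pi_U(x):x\in G\}$. Different groups involve disjoint entries of $c$. So $\mathbb L$ contains $\rho(U)$ linearly independent rational forms in $c$, and these are algebraically independent because $c$ is generic. The transcendence degree of $\mathbb L$ is at most $2n$, whence $2n\ge\rho(U)$. □

**Proof of Lemma 4(i).** Fix $U$. At each $I\in U$ eliminate one action: a final one if there is one, and otherwise one chosen uniformly and independently. The remaining probabilities are free coordinates. Within a group, distinct traces that avoid the eliminated actions give distinct monomials in these coordinates, which are linearly independent. Each trace belongs to exactly one group and avoids the eliminated actions with probability at least $\theta$. Taking expectations gives $\rho(U)\ge\theta N(U)$. □

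**Proof of Lemma 4(ii).** Put $\gamma=\log_23$ and $s=1+\log_2m$. Write $U=\{1,\dots,k\}$ and $n_j=|\mathcal A(j)|\ge2$.

A *pattern* is a vector $z$ with $z_j\in\mathcal A(j)\cup\{\bot\}$. Let $u_j(a)=\sigma(j,a)$ and $u_j(\bot)=1$. For a set $F$ of patterns and $V\subseteq U$, let $\operatorname{rk}_V(F)$ be the dimension of the span of the functions $\prod_{j\in V}u_j(z_j)$, $z\in F$.

*Step 1: shifting.* For $0\le j\le n_k$, let $F_j$ consist of the prefixes of length $k-1$ that have more than $j$ extensions in $F$. Define recursively

$$D(F)=\bigcup_{j=0}^{n_k}D(F_j)\times\{j\}\ \subseteq\ \prod_{l=1}^k\{0,\dots,n_l\},$$

with $D(F)=F$ when $k=0$. By induction, $|D(F)|=|F|$ and $D$ preserves inclusion. Since $F_{j+1}\subseteq F_j$, induction also shows that $D(F)$ is *down-closed*: lowering a coordinate stays within it. Call $d$ *proper* if $d_l<n_l$ for all $l$. We claim that

$$\#\{d\in D(F):d\text{ proper},\ \operatorname{supp}d\subseteq V\}\le\operatorname{rk}_V(F).\tag{5}$$

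The case $k=0$ is immediate. If $k\notin V$, apply induction to $F_0$, which has the same rank as $F$. If $k\in V$, by induction it suffices to prove

$$\sum_{j<n_k}\operatorname{rk}_{V\setminus\{k\}}(F_j)\le\operatorname{rk}_V(F).$$

Any $n_k$ of the $n_k+1$ functions $u_k(\cdot)$ are linearly independent. Choose linear functionals $\varepsilon_0,\dots,\varepsilon_{n_k-1}$ in general position on their span, so that $\varepsilon_0,\dots,\varepsilon_j$ are independent on the span of any $j+1$ of them. Let these functionals act on the last factor of a product.

Let $Z_0$ be the span defining $\operatorname{rk}_V(F)$, and put $Z_{j+1}=Z_j\cap\ker\varepsilon_j$. For $z\in F_j$ with $j<n_k$, a linear combination of $j+1$ extensions of $z$ lies in $Z_j$ and is mapped by $\varepsilon_j$ to the function of $z$. Hence $\dim Z_j-\dim Z_{j+1}\ge\operatorname{rk}_{V\setminus\{k\}}(F_j)$. Summing over $j$ proves (5).

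*Step 2: a down-closed set with $b$ proper vectors has at most $b^\gamma$ vectors.* This is a variant of the familiar bound on the number of subcubes in a subset of the Boolean cube. Use induction on the number of coordinates, the case of none being trivial. Slice on the last coordinate, with range $\{0,\dots,n\}$. Let $b_0\ge\dots\ge b_n$ count the vectors of each slice that are proper in the other coordinates. The size of the set is at most

$$\sum_{j=0}^nb_j^\gamma\le(b_0+\dots+b_{n-2})^\gamma+2b_{n-1}^\gamma\le(b_0+\dots+b_{n-1})^\gamma=b^\gamma.$$

The second inequality uses $\alpha^\gamma+2\beta^\gamma\le(\alpha+\beta)^\gamma$ for $\alpha\ge\beta\ge0$. This is an equality at $\alpha=\beta$, and $(\alpha+\beta)^\gamma-\alpha^\gamma$ is nondecreasing in $\alpha$.

*Step 3: removing one information set at a time.* For each group $G$ of $U$, let $F^G$ be its set of traces with $\star$ replaced by $\bot$. There are $N(U)$ pairs $(G,d)$ with $d\in D(F^G)$. Call a pair proper if $d$ is. Its *support* is $\operatorname{supp}d$, together with $I$ if $G$ is the group of $I\in U$. Down-closure gives $2^{|\operatorname{supp}d|}\le m$, so supports have size at most $s$.

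Take a nonempty $V\subseteq U$ and consider only pairs with support in $V$. They come from the groups of sets in $V$ and from the remaining group of $U$, which is contained in the remaining group of $V$. By (5), at most $\rho(V)\le\Lambda|V|$ of them are proper. So some $I\in V$ lies in the support of at most $s\Lambda$ proper pairs.

Divide the pairs whose support contains $I$ into pieces according to $G$ and $d_I$. Each piece is down-closed in the other coordinates. By Step 2 and superadditivity of $b\mapsto b^\gamma$, the pieces with $d_I<n_I$ hold at most $(s\Lambda)^\gamma$ pairs in total. Lowering $d_I$ from $n_I$ to $n_I-1\ge1$ injects the other pieces into these. Removing $I$ from $V$ therefore removes at most $2(s\Lambda)^\gamma$ pairs.

Start from $V=U$ and repeat until $V$ is empty. At most one pair has empty support, and $\Lambda\ge1$, so $N(U)\le3|U|(s\Lambda)^\gamma$. Thus $\lambda\le3(s\Lambda)^\gamma$, which is (ii) because $3^{1/\gamma}=2$. □

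**Proof of Theorem 2.** Run rounds on a set $U$ attaining $\Lambda$. By Lemma 3, each takes at least $\Lambda|U|/2$ steps for at most $6|U|$ calls. Apply Lemma 4. □

**Proof of Proposition 1.** Take binary information sets $I_1,\dots,I_k,I_0$, met in this order. Chance decides separately whether each of $I_1,\dots,I_k$ is skipped, and the player remembers nothing. The set $I_0$ has $3^k$ states with distinct traces, so $\lambda\ge3^k/(k+1)$ and $m=\Theta(3^k)$.

Each $w_t(I_j)$ is a multilinear polynomial in at most $k$ probabilities, whose coefficients can be precomputed. It is evaluated in $O(2^k)$ steps by Horner's rule. So TICK can update the whole table and the mass in $O(k2^k)$ steps, and the other calls cost $O(1)$. Finally, $2^k\le(k+1)\lambda^{\log_32}$. □

**Proof of Theorem 3.** *Upper bounds.* The information sets of class $j$ and their actions form a tree, rooted at the empty sequence. Map a state to its own information set if that set is in class $j$. Otherwise map it to the last class-$j$ pair of its sequence, or to the root if there is none. Let order $j$ sort the states by the preorder position of their images, breaking ties arbitrarily. For $I$ in class $j$, the label $\star$ and the action labels occupy adjacent intervals. Hence $\ell_I$ changes at no more than $A+2$ cuts of order $j$.

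Build the hierarchy by halving each node of depth $d$ according to order $1+(d\bmod r)$. A node is mixed for $I$ only if it has states on both sides of one of these cuts. When a node is halved in order $j$, at most one child straddles a given cut of that order. So at most $2^{d-\lfloor d/r\rfloor}$ nodes of depth $d$ straddle it. The sum over $d\le\lceil\log_2m\rceil$ is $O(\log m)$ for $r=1$ and $O(m^{1-1/r})$ for $r\ge2$. Apply Lemma 1.

*Lower bound for $r\ge2$.* At stage $j\le r$, chance either ends the game or draws $b_j\in\{1,\dots,B\}$, with probabilities depending on the earlier draws. The player sees only $(j,b_j)$ and stops or continues. The stages are the agents. The states are the tuples $(b_1,\dots,b_j)$, so $m\ge B^r$. Their chance probabilities range over a nonempty open set; choose them generic and use them as $c$.

Take $U=\mathcal I$. There are no remaining states, so the proof of Lemma 3 needs no MASS calls. The states of one information set have distinct monomials in the continuation probabilities, so $\rho(U)=m$. A round thus takes at least $m/2$ steps for at most $4rB$ calls, which is at least $m^{1-1/r}/(8r)$ per call.

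Now suppose READ returns only normalized rows, and consider a round after the first. At $I$, let $S\in\mathbb K$ be the old entry for continuing and $W\in\mathbb K$ the old row sum, which is positive. Let $p\notin\mathbb K$ be the new continuation probability. The last READ returns $\bar p=(S+\varphi_Ip)/(W+\varphi_I)$. Since $S\ne pW$, we have $\bar p\ne p$ and

$$\varphi_I=\frac{S-pW}{\bar p-p}-W.$$

Adjoin $S$ and $W$ to $\mathbb L$ for each of the $rB$ sets. The proof of Lemma 3 then gives at least $m/2-rB$ steps, which is at least $m/4$ for large $B$.

*Lower bound for $r=1$.* Take a chain $I_0,\dots,I_{m-1}$ of stop-or-continue decisions, with $m=2^k$ and $c\equiv1$. In phase $t=0,\dots,m-1$, let $j$ be the $k$-bit reversal of $t$. SET a uniformly random continuation probability $\xi_j$ at $I_j$, then call READ$(I_j)$, TICK$(1)$ and READ$(I_j)$. The difference of the two row sums is the product of the current continuation probabilities before $I_j$.

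Consider a dyadic block of $2b$ phases. Let $\mathbb K_0$ be generated by the initial cells and all $\xi_j$ not set in its first half. In increasing order, the block's indices $j$ alternate between the first half and the second, beginning with the first. Up to nonzero factors in $\mathbb K_0$, the differences obtained in the second half are therefore the $b$ prefix products of the first half's variables. These are almost surely algebraically independent over $\mathbb K_0$.

Values written before the block, and arguments given in its second half, lie in $\mathbb K_0$. The second half must therefore read at least $b$ values last written in the first half. Each read is counted for at most one block, the smallest containing both the write and the read. Summing over the $k$ block sizes gives at least $km/2$ reads, and so at least $km/4$ steps for $4m$ calls. □
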